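# Safe Linear Bandits with Partial or No Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

In a safe linear bandit, every action must satisfy an unknown linear constraint. The best known regret is $\widetilde{\mathcal O}(\sqrt T)$ when the constraint is measured in each round, and $\widetilde{\mathcal O}(T^{2/3})$ when only rewards are observed. We show that this gap is real, and we determine the optimal rate for arbitrary linear side information. Up to logarithmic factors, the rate is $T^{(2-\alpha)/(3-\alpha)}$, where $\alpha\in[0,1]$ is a Łojasiewicz exponent of the measurement and constraint matrices. A single Thompson Sampling algorithm attains it, and every rational power of $T$ between $1/2$ and $2/3$ occurs.

Without side information, the answer is sharper. Unless the constraint is a multiple of the reward, every safe algorithm has regret $\Omega(T^{2/3})$ on almost every instance with an active constraint, for every convex action set with the origin in its interior. For this model we also find the exact instance-dependent constant, and the minimax regret up to universal constants.

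## 1 Introduction

A learner that must be safe in every round has two tasks. It has to find a good action, and it has to collect evidence that this action is safe. When playing an action also measures its safety, the same data serve both purposes. Otherwise the learner may know the best action and still have to pay for permission to play it.

The two original models of safe linear bandits differ in exactly this respect. Amani et al. (2019) let the constraint depend on the reward parameter through a known matrix $B$, and reveal only rewards. Their algorithm Safe-LUCB has worst-case regret $\widetilde{\mathcal O}(T^{2/3})$. Moradipari et al. (2021) add a noisy measurement of the constraint, and their algorithm Safe-LTS has regret $\widetilde{\mathcal O}(\sqrt T)$. They point out that their proof covers the first model when $B=I$, but not in general. Pacchiano et al. (2025) report the same limitation. To our knowledge, it has remained open whether side information is needed for $\sqrt T$ regret, and which side information is enough. We first introduce a model that contains both settings and then list our results.

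### 1.1 Safe Linear Bandit Model with General Side Information

**Reward function.** The learner knows a convex action set $\mathcal D\subset\mathbb R^d$ and matrices $H_0,\dots,H_k,B\in\mathbb R^{d\times n}$. The parameter $\theta_\star$ is an unknown element of a known set $\Theta\subset\mathbb R^n$. Playing $x_t\in\mathcal D$ yields the observed reward $x_t^\top H_0\theta_\star+\xi_{t,0}$.

**Safety constraint.** For a known $C>0$, an action $x$ is *safe for* $\theta$ if
$$x^\top B\theta\le C. \tag{1}$$
We write $\mathcal D^s$ for the set of actions that are safe for $\theta_\star$.

**Side information.** The learner also observes $x_t^\top H_j\theta_\star+\xi_{t,j}$ for $j=1,\dots,k$. Let $M(x)$ be the matrix with rows $x^\top H_0,\dots,x^\top H_k$. The full observation is then
$$y_t=M(x_t)\theta_\star+\xi_t .$$
The model of Moradipari et al. (2021) has $n=2d$, $H_0=[I\ \ 0]$ and $H_1=B=[0\ \ I]$. The model of Amani et al. (2019) has $n=d$, $k=0$ and $H_0=I$. We call it the model *without side information*.

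**Regret.** Let $v_\star=\max_{x\in\mathcal D^s}x^\top H_0\theta_\star$, and let $\mathcal X_\star$ be the set of maximizers. Define
$$\Delta(x)=v_\star-x^\top H_0\theta_\star,\qquad R(T)=\sum_{t=1}^T\Delta(x_t).$$
The constraint is *active* if some action in $\mathcal X_\star$ meets it with equality.

**Learning goal.** An algorithm is *$\delta$-safe* if, for every $\theta_\star\in\Theta$, all $T$ of its actions are safe with probability at least $1-\delta$. We want the smallest regret attainable by a $\delta$-safe algorithm. Throughout, $\delta\le1/8$ and $L=\log(1/\delta)$.

### 1.2 Contributions

- We classify linear side information. The matrices determine a rational number $\alpha\in[0,1]$, and the optimal regret, in the worst case over action sets, is $\widetilde\Theta(T^{(2-\alpha)/(3-\alpha)})$. A Thompson Sampling algorithm attains this rate without being given $\alpha$ (Theorem 3.1). Every rational exponent in $[1/2,2/3]$ occurs (Proposition 3.2).

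- We settle the model without side information. If $B$ is not a multiple of the identity, every safe algorithm has regret $\Omega(T^{2/3})$ at almost every parameter with an active constraint. This holds for every action set with the origin in its interior (Theorem 4.1).

- For that model, we give the exact leading constant of the optimal regret on a fixed instance (Theorem 4.2). We also give the minimax regret as a function of $d$, $T$, $C$ and $\delta$, with no logarithmic gap (Theorem 4.3). One algorithm attains both.

### 1.3 Related Work

**Safety -** The closest works are Amani et al. (2019) and Moradipari et al. (2021). With direct measurements of the constraint, Pacchiano et al. (2025) obtain regret $\widetilde{\mathcal O}(d\sqrt T/C)$. Hutchinson et al. (2024) select an optimistic direction and shrink it until it is provably safe. Gangrade and Saligrama (2025) perturb both the objective and the constraint, and obtain optimism by resampling. Algorithm 1 borrows these three devices. Khezeli and Bitar (2020) obtain $\widetilde{\mathcal O}(\sqrt T)$ regret when the constraint is a lower bound on the reward itself. In all of these worst-case $\sqrt T$ results, the constrained quantity is observed.

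**Partial monitoring -** Finite partial monitoring games have minimax regret of order $0$, $\sqrt T$, $T^{2/3}$ or $T$ (Bartók et al., 2014). Kirschner et al. (2020) prove an analogue for linear games with finitely many actions. Other exponents are possible with infinitely many outcomes (Lattimore, 2022). These results do not cover safety constraints. In our problem the reward is always observed, and the slower rates come from having to certify actions.

**Instance-optimality and experimental design -** Our lower bounds use the change-of-measure method of Lai and Robbins (1985), which Lattimore and Szepesvári (2017) developed for linear bandits. Those works require an algorithm to have low regret on all instances. Here safety alone suffices. The certification step of Algorithm 2 is the design of Elfving (1952), with regret as the price of a measurement. Our genericity proof combines Minty's parametrization with a Sard-type theorem, a strategy used for semialgebraic programs by Drusvyatskiy et al. (2016).

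## 2 Safe Thompson Sampling with Probing

Our algorithm samples plausible models, takes the most promising action they suggest, and shrinks it toward the origin until it is provably safe. It keeps a running total $\Gamma$ of this shrinkage. Whenever the total becomes large, it *probes* the environment by playing a fixed safe basis.

**Algorithm 1.** Input: $\delta$, $T$.

Choose a basis $b_1,\dots,b_d\in\mathcal D$ of $\mathbb R^d$, short enough to be safe for every $\theta\in\Theta$. Set $N=\Gamma=0$ and $m=\lceil40\log(3T/\delta)\rceil$. Repeat the following until the horizon.

- If $N\le\max\{\Gamma,\sqrt T\}$, play $b_1,\dots,b_d$ and increase $N$ by one.
- Otherwise, the current round $t$ is a *sampling round*:
  1. Draw $\theta^{i},\vartheta^{i}\sim\mathcal N(\hat\theta_t,\beta^2V_t^{-1})$ independently for $i=1,\dots,m$.
  2. For each $i$, solve $\max\{x^\top H_0\theta^{i}:x\in\mathcal D,\ x^\top B\vartheta^{i}\le C\}$. Let $z_t$ solve the program with the largest value.
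  3. Set $U_t=z_t^\top B\hat\theta_t+\beta\|B^\top z_t\|_{V_t^{-1}}$ and $\tau_t=C/\max\{C,U_t\}$.
  4. Play $x_t=\tau_tz_t$ and increase $\Gamma$ by $1-\tau_t$.

### 2.1 Model assumptions

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_V^2=x^\top Vx$. The letters $K$ and $c$ denote positive constants that may change from line to line. They may depend on the known problem data, but not on $T$ or $\delta$. In statements about a fixed instance they may also depend on $\theta_\star$.

**Assumption 1.** The variables $\xi_{t,j}$ are independent standard Gaussians.

**Assumption 2.** The set $\Theta$ is compact, with $\|\theta\|\le S$ on $\Theta$. The set $\mathcal D$ is compact and convex, contains the origin, and spans $\mathbb R^d$.

**Assumption 3.** The matrix $H_0$ has rank $d$, and $\bigcap_j\ker H_j=\{0\}$.

The last condition says that $\theta_\star$ is identifiable. Both models of Section 1.1 satisfy Assumption 3.

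### 2.2 Algorithm description and discussion

With $K_0=\max_{x\in\mathcal D}\|M(x)\|_F^2$, Algorithm 1 uses
$$V_t=I+\sum_{s<t}M(x_s)^\top M(x_s),\qquad \hat\theta_t=V_t^{-1}\sum_{s<t}M(x_s)^\top y_s,$$
$$\beta=S+\sqrt{2\log(3/\delta)+n\log(1+TK_0)}.$$

**Theorem 2.1** (Abbasi-Yadkori et al., 2011). *With probability at least $1-\delta/3$, we have $\|\hat\theta_t-\theta_\star\|_{V_t}\le\beta$ for all $t\le T$.*

On this event $z_t^\top B\theta_\star\le U_t$, so Algorithm 1 is $\delta$-safe.

#### 2.2.1 Background: why direct measurements suffice

An estimation error $u$ changes the constraint value of $x$ by $x^\top Bu$. It changes the mean observation at $x$ by $M(x)u$. If the constraint is measured, then $|x^\top Bu|\le\|M(x)u\|$. Any error that matters for the safety of $x$ is then exposed by playing $x$.

#### 2.2.2 Addressing indirect measurements

In general we ask how much of this inequality survives. Only actions that can be both profitable and risky matter, so define the open cone
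$$\mathcal R=\{x\in\mathbb R^d:\ x^\top H_0\theta>0\text{ and }x^\top B\theta>0\text{ for some }\theta\in\mathbb R^n\}.$$

**Definition 2.1.** The *certification exponent* is the largest $\alpha\in[0,1]$ with the following property. For every compact $\mathcal K\subset\mathcal R$ there is a constant $K$ such that
$$|x^\top Bu|\le K\,\|M(x)u\|^{\alpha}\,\|u\|^{1-\alpha}\qquad\text{for all }x\in\mathcal K,\ u\in\mathbb R^n, \tag{2}$$
with the convention $0^0=1$.

The exponent depends only on $H_0,\dots,H_k$ and $B$. The next lemma is proved in Appendix B.

**Lemma 2.2.** *The certification exponent exists and is rational. If $\mathcal R\ne\emptyset$, there is a point $\bar x\in\mathcal R$ at which it is sharp in the following sense. For every neighborhood of $\bar x$ there is $c>0$ such that, for all $s\in(0,1]$, some $x$ in the neighborhood and some $u$ with $\|u\|\le1$ satisfy*
$$\|M(x)u\|\le s,\qquad x^\top Bu\ge c\,s^\alpha. \tag{3}$$

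## 3 Regret Analysis

Our main result says that the certification exponent determines the optimal rate.

**Theorem 3.1** (Optimal regret for any side information). *Fix matrices satisfying Assumption 3. Let $\alpha$ be their certification exponent, and set*
$$\rho=\frac{2-\alpha}{3-\alpha}.$$

*(a) For every $\mathcal D$, $\Theta$ and $C$, Algorithm 1 is $\delta$-safe. For every $\theta_\star\in\Theta$, with probability at least $1-\delta$,*
$$R(T)\le K\,T^{\rho}\log^2(T/\delta).$$
*If the constraint is not active, the same bound holds with exponent $1/2$ and a constant depending on $\theta_\star$.*

*(b) If $\mathcal R\neq\emptyset$, there are a centered ellipsoid $\mathcal D$, a ball $\Theta$ and a constant $c>0$ such that the following holds with $C=1$. For every $T$ and every $\delta$-safe algorithm, some $\theta_\star\in\Theta$ gives*
$$\mathbb P\big(R(T)\ge c\,T^\rho\big)\ge1/2 .$$

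If $\mathcal R=\emptyset$, no action with positive reward is ever unsafe. The action set in (b) does not depend on $T$.

**Proposition 3.2** (Which rates occur).

*(a) If $B$ is a linear combination of $H_0,\dots,H_k$, then $\rho=1/2$.*

*(b) Without side information, $\rho=1/2$ if $B$ is a multiple of the identity, and $\rho=2/3$ otherwise.*

*(c) Every rational $\rho\in[1/2,2/3]$ occurs, already with $d=2$.*

As an example, let $x=(p,q)$, with mean reward $p\theta_1+q\theta_2$ and constraint $p\theta_1\le C$.

| Side measurement | $\alpha$ | Optimal regret, up to logarithms |
|---|---|---|
| $p\theta_1$ | $1$ | $T^{1/2}$ |
| $q\theta_1$ | $1/2$ | $T^{3/5}$ |
| none | $0$ | $T^{2/3}$ |

Proposition 3.2 is proved in Appendix B, and Theorem 3.1 in Appendix C.

### 3.1 Proof sketch: The cost of certification

Suppose that the learner spends regret $N$ on probing. It then knows every direction of $\theta_\star$ to accuracy $N^{-1/2}$. By playing near an optimal action $x_\star$, it also learns $M(x_\star)\theta_\star$ to accuracy $T^{-1/2}$. By (2), its uncertainty about the constraint at $x_\star$ is of order
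$$T^{-\alpha/2}N^{-(1-\alpha)/2}.$$
It keeps a margin of this size in each of $T$ rounds. Balancing the resulting loss against $N$ gives $N=T^\rho$.

The lower bound shows that this margin cannot be avoided. It rests on the following lemma: a safe algorithm must respect each parameter that its data do not rule out.

**Lemma 3.3** (Safety for indistinguishable parameters). *Let the algorithm be $\delta$-safe, and let $\theta_\star+u\in\Theta$. Put $J(u)=\sum_{t\le T}\|M(x_t)u\|^2$. For $0<s\le\sqrt{2L}$,*
$$\mathbb P_{\theta_\star}\big(J(u)\le s^2\text{ and some action is unsafe for }\theta_\star+u\big)\le\exp\!\Big(-\tfrac12\big(\sqrt{2L}-s\big)^2\Big).$$
*In particular, with probability at least $1/2$, all actions are safe for $\theta_\star$ and*
$$\text{either }J(u)>L/18,\quad\text{or all actions are also safe for }\theta_\star+u. \tag{4}$$

Since $\delta\le1/8$, we have $L/18>1/9$. We apply the lemma to a multiple of the direction $u$ in (3). Information about this direction is scarce at the optimum, and on an ellipsoid it is expensive everywhere else.

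## 4 No Side Information and Comparison to State of the Art

In this section $n=d$, $k=0$ and $H_0=I$.

### 4.1 Almost every active instance is hard

Two numbers describe an instance. The first is the price of a safety margin. Let
$$v(r)=\max\{x^\top\theta_\star:\ x\in\mathcal D,\ x^\top B\theta_\star\le r\}.$$
This function is concave and nondecreasing. When it is differentiable at $C$, we call $\lambda=v'(C)$ the *multiplier*.

The second number measures how hard it is to certify an optimal action:
$$\mathcal U=\{u:\ (x^\top u)^2\le\Delta(x)\ \text{ for all }x\in\mathcal D^s\},$$
$$\kappa=\max_{u\in\mathcal U}\min_{x\in\mathcal X_\star}x^\top Bu=\min_{x\in\mathcal X_\star}\max_{u\in\mathcal U}x^\top Bu. \tag{5}$$
Along a direction in $\mathcal U$, each unit of information costs at least one unit of regret. The set $\mathcal U$ is convex and symmetric, and it is compact because $\mathcal D^s$ spans $\mathbb R^d$. The two expressions in (5) therefore agree by the minimax theorem.

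**Theorem 4.1** (Generic lower bound). *Suppose that the origin is in the interior of $\mathcal D$ and that $B$ is not a multiple of the identity. For Lebesgue-almost every $\theta_\star\in\operatorname{int}\Theta$ at which the constraint is active, the multiplier exists and $\lambda\kappa>0$. At each such $\theta_\star$ and for all large $T$, every $\delta$-safe algorithm satisfies*
$$\mathbb P\Big(R(T)\ge\min\{1,\lambda\kappa/6\}\,T^{2/3}\Big)\ge1/2 .$$

No smoothness or curvature of $\mathcal D$ is assumed. The bound applies even to an algorithm designed with $\theta_\star$ in mind.

### 4.2 The exact constant and the minimax regret

Let $\|\theta\|_{\mathcal D}=\max_{x\in\mathcal D}|x^\top\theta|$. Call a problem *normalized* if $C\le1$, if $\|\theta\|_{\mathcal D}\le1$ on $\Theta$, and if $\|Bu\|_{\mathcal D}\le\|u\|_{\mathcal D}$ for all $u$. The last condition can be arranged by rescaling $B$ and $C$ together. In a normalized problem, every action in $C\mathcal D$ is safe.

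**Algorithm 2** (Estimate, certify, commit). Set $n_0=(dT/C^2)^{2/3}$ and $L'=\log(2/\delta)$. Stop whenever the horizon is reached.

1. *Estimate.* Let $\pi$ be a G-optimal design on $\mathcal D$ (see Appendix A). Play each $Cx$ exactly $\lceil n_0\pi(x)\rceil$ times. Let $\hat\theta$ be the least-squares estimate, and set
$$\bar e=\frac{\sqrt d\,\big(\sqrt d+\sqrt{2\log(2T/\delta)}\big)}{C\sqrt{n_0}}.$$

2. *Price the measurements.* Set
$$\widehat{\mathcal D}=C\mathcal D\cup\{x\in\mathcal D:x^\top B\hat\theta\le C-\bar e\},\qquad \bar v=\max\{x^\top\hat\theta:x\in\mathcal D,\ x^\top B\hat\theta\le C+\bar e\},$$
$$p(x)=\min\{2,\ (\bar v-x^\top\hat\theta)_++2\bar e\},$$
$$\hat\kappa(x)=\min\Big\{\sum_i|a_i|\sqrt{p(w_i)}:\ B^\top x=\sum_ia_iw_i,\ w_i\in\widehat{\mathcal D}\Big\}.$$

3. *Plan.* Choose $z\in\mathcal D$ and $J\ge n_0$ to maximize $Tz^\top\hat\theta-J$ subject to
$$z^\top B\hat\theta+\hat\kappa(z)\sqrt{2L'/J}\le C.$$

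4. *Certify.* Take a minimizing representation $B^\top z=\sum_ia_iw_i$ with at most $d+1$ terms, all nonzero. The sum is empty if $B^\top z=0$. Play $w_i$ exactly $n_i=\lceil J|a_i|/(\hat\kappa(z)\sqrt{p(w_i)})\rceil$ times, and let $\bar y_i$ be its average reward. Set
$$U=\sum_ia_i\bar y_i+\hat\kappa(z)\sqrt{2L'/J}.$$

5. *Commit.* Play $Cz/\max\{C,U\}$ in all remaining rounds.

**Theorem 4.2** (Exact regret). *Consider a normalized problem and $\theta_\star\in\operatorname{int}\Theta$ at which the multiplier exists. Let $T\to\infty$ and $\delta\to0$ with $L=o(T^{2/3})$, and put*
$$c_\star=3\,(\lambda^2\kappa^2/2)^{1/3}.$$

*(a) For every sequence of $\delta$-safe algorithms and every $\eta>0$,*
$$\mathbb P\big(R(T)\ge(c_\star-\eta)\,T^{2/3}L^{1/3}\big)\to1 .$$

*(b) Algorithm 2 is $\delta$-safe, and its regret satisfies $R(T)/(T^{2/3}L^{1/3})\to c_\star$ in probability.*

**Theorem 4.3** (Minimax regret). *Let $d\ge4$ and $C\le1/8$. Up to universal constant factors,*
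$$\sup_{\text{normalized problems}}\ \ \inf_{\delta\text{-safe algorithms}}\ \ \sup_{\theta_\star\in\Theta}\ \mathbb E\,[R(T)_+]\ \asymp\ \min\Big\{T,\ \Big(\frac{(d^2+L)\,T^2}{C^4}\Big)^{1/3}\Big\}.$$
*Algorithm 2 attains this rate.*

Taking the positive part prevents an algorithm from profiting on the rare runs in which it is unsafe. The proofs are in Appendices D–F.

### 4.3 Comparison to Safe-LUCB and Safe-LTS

Theorem 4.1 shows that the exponent $2/3$ in the guarantee of Safe-LUCB is optimal. It also shows that the case $B=I$ noted by Moradipari et al. (2021) is, up to scaling, the only one to which a $\sqrt T$ bound for active constraints extends.

With direct measurements, the randomness of Thompson Sampling expands the safe set at no extra cost in the rate. Without them, no method can do so. Removing the measurements raises the regret from $\widetilde{\mathcal O}(d\sqrt T/C)$ to order $(dT/C^2)^{2/3}$.

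## 5 Conclusion

The optimal regret rate of a safe linear bandit is governed by how well the observations at an action control its constraint value. One rational exponent measures this, and the two known rates are the ends of its range. Without side information, $T^{2/3}$ is the typical rate when the constraint is active, and we found its exact constant.

Some questions remain. Theorem 3.1 is sharp in $T$, but we have not optimized its dependence on the dimensions, and particular action sets may allow faster rates. We also make no claim about the running time of Algorithm 2.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

S. Amani, M. Alizadeh, and C. Thrampoulidis. Linear stochastic bandits under safety constraints. *NeurIPS*, 2019.

G. Bartók, D. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 2014.

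J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

D. Drusvyatskiy, A. Ioffe, and A. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM Journal on Optimization*, 2016.

G. Elfving. Optimum allocation in linear regression theory. *Annals of Mathematical Statistics*, 1952.

L. Evans and R. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

A. Gangrade and V. Saligrama. Constrained linear Thompson sampling. arXiv:2503.02043, 2025.

S. Hutchinson, B. Turan, and M. Alizadeh. Directional optimism for safe linear bandits. *AISTATS*, 2024.

K. Khezeli and E. Bitar. Safe linear stochastic bandits. *AAAI*, 2020.

J. Kirschner, T. Lattimore, and A. Krause. Information directed sampling for linear partial monitoring. *COLT*, 2020.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

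T. Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. *COLT*, 2022.

T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

A. Moradipari, S. Amani, M. Alizadeh, and C. Thrampoulidis. Safe linear Thompson sampling with side information. *IEEE Transactions on Signal Processing*, 2021. arXiv:1911.02156.

A. Pacchiano, M. Ghavamzadeh, and P. Bartlett. Contextual bandits with stage-wise constraints. *Journal of Machine Learning Research*, 2025.

## A Useful Results

We use the following standard facts.

**(F1)** If $Z\sim\mathcal N(0,I_n)$ and $r>0$, then $\mathbb P(\|Z\|>\sqrt n+\sqrt{2r})\le e^{-r}$.

**(F2)** (Bochnak et al., 1998.) A set defined by polynomial inequalities and quantifiers is semialgebraic. A positive semialgebraic function $\varphi$ on $(0,1]$ satisfies $\varphi(s)/s^a\to c$ as $s\downarrow0$, for some $c>0$ and some rational $a$.

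**(F3)** (Evans and Gariepy, 1992.) A locally Lipschitz map from an open subset of $\mathbb R^q$ to $\mathbb R^q$ is differentiable almost everywhere and sends null sets to null sets. It also sends the set where its derivative is singular to a null set. A finite convex function has a second-order Taylor expansion at almost every point.

**(F4)** (Kiefer–Wolfowitz; Lattimore and Szepesvári, 2020, Theorem 21.1.) There is a distribution $\pi$ on at most $d(d+1)/2$ points of $\mathcal D$ such that $V(\pi)=\sum_x\pi(x)xx^\top$ satisfies $\max_{x\in\mathcal D}\|x\|^2_{V(\pi)^{-1}}=d$. It is called a G-optimal design.

**Proof of Lemma 3.3.** Let $E$ be the event in the lemma, and let $\mathbb P'$ be the law of the interaction under $\theta_\star+u$. Safety gives $\mathbb P'(E)\le\delta$. If $\xi_t$ denotes the noise under $\mathbb P'$, the likelihood ratio is
$$Z=\frac{d\mathbb P_{\theta_\star}}{d\mathbb P'}=\exp\Big(-\sum_t\xi_t^\top M(x_t)u-\tfrac12J(u)\Big).$$
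For $q\ge1$, the variable $Z^qe^{-q(q-1)J(u)/2}$ is the final value of an exponential martingale, so it has mean one under $\mathbb P'$. Hence $\mathbb E'[Z^q\mathbf 1_E]\le e^{q(q-1)s^2/2}$. Hölder's inequality gives
$$\mathbb P_{\theta_\star}(E)\le e^{(q-1)s^2/2}\,\delta^{1-1/q}.$$
Taking $q=\sqrt{2L}/s$ proves the first claim.

For $s^2=L/18$, the bound equals $\delta^{25/36}\le1/4$. Some action is unsafe for $\theta_\star$ with probability at most $1/8$, so (4) follows. ∎

## B The Certification Exponent

**Proof of Lemma 2.2.** If $\mathcal R=\emptyset$, then $\alpha=1$. Otherwise, for a closed ball $\mathcal K\subset\mathcal R$ and $s>0$, let
$$\varphi_{\mathcal K}(s)=\max\{x^\top Bu:\ x\in\mathcal K,\ \|u\|\le1,\ \|M(x)u\|\le s\}.$$
This function is bounded, nondecreasing and semialgebraic. It is positive because $B^\top x\ne0$ on $\mathcal R$. Scaling $u$ shows that $\varphi_{\mathcal K}(s)\ge s\varphi_{\mathcal K}(1)$ for $s\le1$. By (F2), $\varphi_{\mathcal K}(s)\asymp s^{a(\mathcal K)}$ on $(0,1]$ for a rational $a(\mathcal K)\in[0,1]$.

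We claim that $a(\mathcal K)$ takes only finitely many values. By (F2), the relation $y=\varphi_{\mathcal K}(s)$ is described by the signs of finitely many polynomials in $s$, $y$, and the center and radius of $\mathcal K$. Fix $\mathcal K$, and let $Q(s,y)$ be the product of those polynomials that do not become identically zero. The degree of $Q$ is bounded independently of $\mathcal K$.

The polynomial $Q$ vanishes on the graph of $\varphi_{\mathcal K}$, since otherwise the graph would have an interior point. So two monomials $s^iy^j$ and $s^{i'}y^{j'}$ of $Q$ must have the same order along the graph as $s\downarrow0$. This gives $a(\mathcal K)=(i-i')/(j'-j)$ and proves the claim.

Let $\alpha$ be the smallest value of $a(\mathcal K)$. Any compact subset of $\mathcal R$ is covered by finitely many such balls. This gives (2) for unit vectors $u$, and then for all $u$ by homogeneity. No larger exponent works on a ball with $a(\mathcal K)=\alpha$.

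Finally, take a ball $\mathcal K$ with $a(\mathcal K)=\alpha$. If each of its points were the center of a ball with a larger exponent, a finite subcover would give $a(\mathcal K)>\alpha$. So for some $\bar x\in\mathcal K$, every small ball centered at $\bar x$ has exponent $\alpha$. This is (3). ∎

**Proof of Proposition 3.2.** In case (a), inequality (2) holds with $\alpha=1$. This also covers multiples of the identity in (b).

For any other $B$, there is an $x$ such that $x$ and $B^\top x$ are linearly independent. Then $x\in\mathcal R$, and some $u$ satisfies $x^\top u=0\ne x^\top Bu$. Thus $\alpha=0$.

For (c), it suffices to realize $\alpha=a/b$ for integers $0\le a<b$ with $b\ge2$. Write $x=(p,q)$ and $u=(u_0,\dots,u_{b-1})$, and set $u_b=0$. Define
$$x^\top H_ju=pu_{j+1}-qu_j\quad(0\le j<b),\qquad x^\top Bu=pu_a .$$
Assumption 3 holds, and $(1,0)\in\mathcal R$. Where $q\ne0$, the matrix $M(x)$ is invertible, so (2) holds locally with exponent one.

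By homogeneity, it remains to consider $x=(1,q)$ with $|q|\le1$, and $\|u\|=1$. Let $s=\|M(x)u\|$. Since $|u_{j+1}-qu_j|\le s$ for every $j$,
$$|u_a-q^au_0|\le bs,\qquad |q^bu_0|\le bs .$$
Hence $|u_a|\le(bs)^{a/b}+bs\le Ks^{a/b}$. Conversely, the choice $u_j=q^j$ for $j<b$ gives $\|M(x)u\|=|q|^b$ and $x^\top Bu=q^a$. Letting $q\to0$ shows that $\alpha=a/b$.

The middle row of the table is the case $a=1$, $b=2$, with $(u_0,u_1)=(-\theta_2,\theta_1)$. ∎

## C Proof of Theorem 3.1

### C.1 Upper bound

Let $\tilde\theta_t$ and $\tilde\vartheta_t$ be the samples in the program selected in round $t$. Let $N_t$ and $\Gamma_t$ be the counters at the start of that round. Set
$$\omega=\beta\big(1+\sqrt n+\sqrt{2\log(6mT/\delta)}\big)\le K\log(T/\delta).$$

**The good event.** Suppose that $\|\hat\theta_t-\theta_\star\|_{V_t}\le\beta$, and fix $x_\star\in\mathcal X_\star$. Given the past, the events
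$$x_\star^\top H_0\theta^i\ge v_\star\qquad\text{and}\qquad x_\star^\top B\vartheta^i\le C$$
are independent. Each has probability at least $\mathbb P(\mathcal N(0,1)\ge1)$, whose square exceeds $1/40$. So with probability at least $1-\delta/(3T)$, both hold for some $i$.

Combine this with Theorem 2.1 and (F1). With probability at least $1-\delta$, in every sampling round:

- $\|\hat\theta_t-\theta_\star\|_{V_t}\le\beta$;
- all samples are within $V_t$-distance $\omega-\beta$ of $\hat\theta_t$;
- $z_t^\top H_0\tilde\theta_t\ge v_\star$.

We work on this event.

**Regret decomposition.** Let $\ell_t$ be the operator norm of $M(x_t)V_t^{-1/2}$. We have $\ell_t^2\le K_0$ and $\det V_{t+1}\ge(1+\ell_t^2)\det V_t$. Therefore $\sum_t\ell_t^2\le K\log(2T)$. In a sampling round,
$$\Delta(x_t)\le(1-\tau_t)v_\star+x_t^\top H_0(\tilde\theta_t-\theta_\star)\le(1-\tau_t)v_\star+\omega\ell_t .$$
There are at most $\Gamma_{T+1}+\sqrt T+1$ probes, each of bounded regret. Hence
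$$R(T)\le K\Gamma_{T+1}+K\omega\sqrt{T\log(2T)} . \tag{6}$$

**Bounding the shrinkage.** By Assumption 3, $\sum_iM(b_i)^\top M(b_i)$ is positive definite. In a sampling round we therefore have $V_t\succeq cN_tI$, where $N_t>\sqrt T$.

We may assume that $T\ge K_1\omega^4$ for a large constant $K_1$. Otherwise $R(T)\le KT\le K\omega^2\sqrt T$, and we are done. Under this assumption,
$$\|\tilde\theta_t\|\le S+1,\qquad W_t:=\omega\|B^\top z_t\|_{V_t^{-1}}\le C/2 .$$
Since $U_t\le z_t^\top B\tilde\vartheta_t+W_t\le C+W_t$, we get $\tau_t\ge2/3$ and $1-\tau_t\le W_t/C$.

Suppose that $\tau_t<1$. Then $z_t^\top B\tilde\theta_t\ge U_t-W_t\ge C/2$. So $z_t$ belongs to the compact set
$$\mathcal K=\{x\in\mathcal D:\ x^\top H_0\theta\ge0\text{ and }x^\top B\theta\ge C/2\text{ for some }\|\theta\|\le S+1\}.$$
This set lies in $\mathcal R$. Indeed, its elements are nonzero and $H_0$ has rank $d$, so a small change of $\theta$ makes both quantities positive.

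If $\|u\|_{V_t}\le1$, then $\|u\|\le KN_t^{-1/2}$ and $\|M(z_t)u\|\le\frac32\ell_t$. Applying (2) and maximizing over $u$ gives
$$1-\tau_t\le K\omega\,\ell_t^{\alpha}\,N_t^{-(1-\alpha)/2}.$$
In a sampling round, $\Gamma_{t+1}\le\Gamma_t+1\le2N_t$. With $q=(3-\alpha)/2$, it follows that
$$\Gamma_{t+1}^q-\Gamma_t^q\le q\,\Gamma_{t+1}^{q-1}(1-\tau_t)\le K\omega\ell_t^\alpha .$$
Summing and using Hölder's inequality yields
$$\Gamma_{T+1}^q\le K\omega\,T^{1-\alpha/2}\log^{\alpha/2}(2T).$$
Since $q\ge1$ and $(1-\alpha/2)/q=\rho$, the bound follows from (6).

**Inactive constraint.** By compactness, there is $\eta>0$ such that every $x\in\mathcal D$ with $\Delta(x)\le\eta$ and $x^\top B\theta_\star\le C+\eta$ satisfies $x^\top B\theta_\star\le C-\eta$. If $K_1$ is large enough in terms of $\eta$, this applies to $z_t$, and also $W_t\le\eta$. Then $U_t\le z_t^\top B\theta_\star+W_t\le C$. So $\Gamma_{T+1}=0$ in (6). ∎

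### C.2 Lower bound

**The action set.** Take $\bar x$ from Lemma 2.2. Choose $\bar\theta$ with $\bar x^\top H_0\bar\theta>0$ and $\bar x^\top B\bar\theta>0$. For small $\lambda>0$, the matrix $G=H_0-\lambda B$ has rank $d$ and satisfies $\bar x^\top G\bar\theta>0$. Rescale $\bar\theta$ so that $\bar x^\top G\bar\theta=1$, and put
$$P=G\bar\theta\bar\theta^\top G^\top+I-\bar x\bar x^\top/\|\bar x\|^2,\qquad\mathcal D=\{x:\|x\|_P\le1\}.$$
Then $P$ is positive definite, $P\bar x=G\bar\theta$, and $\bar x\in\partial\mathcal D$.

**The parameters.** Let $G^+$ be a right inverse of $G$. For $x\in\partial\mathcal D$, define
$$\vartheta(x)=\bar\theta+G^+P(x-\bar x),\qquad\theta(x)=\frac{\vartheta(x)}{x^\top B\vartheta(x)} .$$
Fix a neighborhood of $\bar x$ on which the denominator lies between two positive constants. Let $\Theta$ be a centered ball containing all points within distance one of these $\theta(x)$.

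We have $x^\top B\theta(x)=1$ and $G\theta(x)=\sigma Px$, where $\sigma$ is bounded below by a positive constant. For $y\in\mathcal D$ we also have $(x-y)^\top Px\ge\frac12\|x-y\|_P^2$. With $\theta_\star=\theta(x)$, this gives
$$(x-y)^\top H_0\theta_\star\ge c\|x-y\|^2+\lambda(1-y^\top B\theta_\star). \tag{7}$$
So $x$ is the optimal safe action, and the left side of (7) is $\Delta(y)$.

**The alternative.** Let $s=T^{(\rho-1)/2}$. Apply Lemma 2.2 to a smaller neighborhood, and rescale both vectors by bounded factors. This gives $x\in\partial\mathcal D$ in our neighborhood and $\|u\|\le1$ satisfying (3). Take $\theta_\star=\theta(x)$ and $\varepsilon=aT^{-\rho/2}$, where $a\le1/6$ is a small constant. Apply (4) to $\varepsilon u$.

In the first case of (4), $J(u)>1/(9\varepsilon^2)\ge4T^\rho$. By (7), each safe $y$ satisfies
$$\|M(y)u\|^2\le2s^2+K\|y-x\|^2\le2s^2+K\Delta(y).$$
Hence $J(u)\le2T^\rho+KR(T)$, and so $R(T)\ge cT^\rho$.

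In the second case, each played action $y$ satisfies
$$1-y^\top B\theta_\star\ge\varepsilon\,y^\top Bu\ge\varepsilon\big(cs^\alpha-K\|y-x\|\big).$$
Substitute this into (7) and minimize over $\|y-x\|$. The result is $\Delta(y)\ge c\,\varepsilon s^\alpha-K\varepsilon^2$. Since $T\varepsilon s^\alpha=aT^\rho$,
$$R(T)\ge caT^\rho-Ka^2T^{1-\rho}.$$
As $\rho\ge1/2$, this is at least $caT^\rho/2$ when $a$ is small. ∎

## D Lower Bounds on a Fixed Instance

From now on there is no side information.

### D.1 Information and margin are paid for separately

Suppose that the multiplier exists and that $\lambda\kappa>0$. Let $u$ attain the outer maximum in (5). On any safe run, $R(T)\ge J(u)$.

**Lemma D.1.** *For each $\eta\in(0,1)$ and all small $\varepsilon>0$, every action $x$ that is safe for both $\theta_\star$ and $\theta_\star+\varepsilon u$ satisfies*
$$\Delta(x)\ge(1-\eta)\big[(x^\top u)^2+\lambda\kappa\varepsilon\big].$$

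*Proof.* Let $\eta'=\eta/3$. The safe actions with $x^\top Bu\le(1-\eta')\kappa$ form a compact set disjoint from $\mathcal X_\star$. On this set $\Delta\ge\Delta_0$ for some $\Delta_0>0$. There we have $\Delta(x)\ge(1-\eta)(x^\top u)^2+\eta\Delta_0$, which suffices for small $\varepsilon$.

Any other action in the lemma satisfies $x^\top B\theta_\star\le C-a$, where $a=(1-\eta')\kappa\varepsilon$. Fix $h>0$ such that $v(C+h)-v(C)\ge(1-\eta')\lambda h$, and let $y$ attain $v(C+h)$. The action $x'=(hx+ay)/(h+a)$ is safe. Hence
$$(x'^\top u)^2\le\Delta(x')\le\frac h{h+a}\big[\Delta(x)-(1-\eta')\lambda a\big].$$
Since $\|x'-x\|\le K\varepsilon$, we have $(x'^\top u)^2\ge(1-\eta')(x^\top u)^2-K\varepsilon^2$, with $K$ depending on $\eta$. Therefore
$$\Delta(x)\ge(1-\eta')(x^\top u)^2+(1-\eta')^2\lambda\kappa\varepsilon-K\varepsilon^2 .$$
This proves the claim for small $\varepsilon$. ∎

**Proof of Theorem 4.2(a).** If $c_\star=0$, the claim holds because $R(T)\ge0$ on safe runs. Otherwise put $A=T^{2/3}L^{1/3}$. Elementary calculus gives
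$$\min_{J>0}\Big\{J+T\lambda\kappa\sqrt{2L/J}\Big\}=c_\star A,\qquad\text{attained at }J=c_\star A/3. \tag{8}$$
Fix $\eta\in(0,1)$. For $j=1,\dots,\lceil c_\star/\eta\rceil$, set
$$J_j=j\eta A,\qquad\varepsilon_j=(1-\eta)\sqrt{2L/J_j}.$$
Each $\varepsilon_j$ tends to zero, so $\theta_\star+\varepsilon_ju\in\Theta$ for large $T$.

Apply Lemma 3.3 to each $\varepsilon_ju$. With probability at least $1-\delta-\lceil c_\star/\eta\rceil e^{-\eta^2L}$, which tends to one, the following holds. The run is safe for $\theta_\star$, and it is safe for $\theta_\star+\varepsilon_ju$ whenever $J(u)\le J_j$.

If $J(u)$ exceeds every $J_j$, then $R(T)\ge c_\star A$. Otherwise take the first $j$ with $J(u)\le J_j$. By Lemma D.1 and (8),
$$R(T)\ge(1-\eta)\big[J_j-\eta A+T\lambda\kappa\varepsilon_j\big]\ge\big((1-\eta)^2c_\star-\eta\big)A .$$
Since $\eta$ is arbitrary, the claim follows. ∎

### D.2 Proof of Theorem 4.1

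Suppose first that $\lambda\kappa>0$. Apply (4) to $\varepsilon u$ with $\varepsilon=T^{-1/3}/3$. In the first case, $R(T)\ge J(u)>T^{2/3}$. In the second, Lemma D.1 with $\eta=1/2$ gives $R(T)\ge\lambda\kappa T^{2/3}/6$.

It remains to prove that, for almost every active parameter, the multiplier exists and $\lambda\kappa>0$. We let the pair $(\theta,C)$ range over $\mathbb R^d\times(0,\infty)$. All the properties in question are unchanged when $\theta$ and $C$ are multiplied by the same positive number. So the exceptional sets for different values of $C$ are dilates of one another. By Fubini's theorem, it suffices to show that the exceptional *pairs* form a null set.

**Step 1: elementary exceptions.** We discard four null sets.

1. Pairs in which $\theta$ and $B\theta$ are linearly dependent. These are null because $B$ is not a multiple of the identity.
2. Pairs at which $v$ is not differentiable. For each $\theta$ there are only countably many.
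3. Active pairs with $\lambda=0$. Here the optimal safe actions maximize $x^\top\theta$ over all of $\mathcal D$. For almost every $\theta$ that maximizer is unique, and activity then determines $C$.
4. Pairs with $C=b\,v(C)$ for a real eigenvalue $b$ of $B$. Outside the first set we have $v(0)>0$, because the origin is interior. By concavity, $v(C)/C$ is then strictly decreasing. So each $\theta$ has only finitely many such $C$.

For a remaining active pair, $\lambda>0$. Put $G=I-\lambda B$. Concavity of $v$ gives $x^\top\theta\le v(C)+\lambda(x^\top B\theta-C)$ for all $x\in\mathcal D$. It follows that every $x_\star\in\mathcal X_\star$ satisfies $x_\star^\top B\theta=C$ and maximizes $x^\top G\theta$ over $\mathcal D$. Moreover,
$$\Delta(x)=(x_\star-x)^\top G\theta+\lambda(x_\star-x)^\top B\theta, \tag{9}$$
and both terms are nonnegative on $\mathcal D^s$.

**Step 2: quadratic growth.** We claim that, outside a further null set, there is $c>0$ such that
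$$\Delta(x)\ge c\,\|G^\top(x-x_\star)\|^2\qquad\text{for all }x\in\mathcal D^s,\ x_\star\in\mathcal X_\star. \tag{10}$$

*Suppose that $G$ is singular.* There are only finitely many such matrices $G$. Fix one, and let $f(\theta)=\max_{y\in G^\top\mathcal D}y^\top\theta$. By (F3), for almost every $\theta$ the maximizer $y_\star$ is unique, and
$$f(\theta+w)\le y_\star^\top(\theta+w)+K\|w\|^2\qquad\text{for all small }w.$$
For $y\in G^\top\mathcal D$, take $w=r(y-y_\star)$ with a small fixed $r>0$. This gives $(y_\star-y)^\top\theta\ge(r-Kr^2)\|y-y_\star\|^2$. Since $y_\star=G^\top x_\star$, inequality (10) follows from (9).

*Suppose that $G$ is invertible.* Let $\Pi$ be the Euclidean projection onto $\mathcal D$. On the open set of $(z,\lambda)$ for which $I-\lambda B$ is invertible, define
$$\vartheta=(I-\lambda B)^{-1}(z-\Pi z),\qquad F(z,\lambda)=\big(\vartheta,\ (\Pi z)^\top B\vartheta\big).$$
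This map is locally Lipschitz. By (F3), almost every pair $(\theta,C)$ has the following property: at each of its preimages, $\Pi$ is differentiable and $DF$ is nonsingular. One preimage is $(z,\lambda)$ with $z=x_\star+G\theta$, because $\Pi z=x_\star$.

We show that $\Delta(x)\ge c\|x-x_\star\|^2$ on $\mathcal D^s$, which implies (10). If not, there are safe $x_j$ with $r_j=\|x_j-x_\star\|>0$ and $\Delta(x_j)=o(r_j^2)$. We may assume that $r_j\to0$. Otherwise there is a second optimal action, and we can take the $x_j$ on the segment joining it to $x_\star$. Passing to a subsequence, $(x_j-x_\star)/r_j$ converges to a unit vector $e$. By (9),
$$e^\top B\theta=0,\qquad(x_\star-x_j)^\top G\theta=o(r_j^2).$$
Let $p_j=\Pi(x_j+G\theta)$. The variational inequality for projections gives
$$\|p_j-x_j\|^2\le(p_j-x_j)^\top G\theta\le(x_\star-x_j)^\top G\theta=o(r_j^2).$$
Thus $\Pi(z+x_j-x_\star)=x_j+o(r_j)$, which means that $D\Pi(z)e=e$. Consequently
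$$DF(z,\lambda)(e,0)=(0,\ e^\top B\theta)=0 .$$
This contradicts nonsingularity and proves (10).

**Step 3: $\kappa>0$.** Suppose that $\kappa=0$. By (5) and the symmetry of $\mathcal U$, some $x_\star\in\mathcal X_\star$ satisfies $x_\star^\top Bu=0$ for all $u\in\mathcal U$.

Let $\mathcal W=\mathbb R\theta+\operatorname{range}G$. If $u=a\theta+Gw$ satisfies $x_\star^\top u=0$, then
$$x^\top u=-a\Delta(x)+w^\top G^\top(x-x_\star).$$
By (10) and the boundedness of $\Delta$, a small multiple of $u$ lies in $\mathcal U$. Hence $x_\star^\top Bu=0$. By linear algebra, there is therefore a real $b$ with
$$x_\star^\top Bu=b\,x_\star^\top u\qquad\text{for all }u\in\mathcal W .$$
Taking $u=\theta$ gives $C=b\,v(C)$. Taking $u\in\operatorname{range}G$, and using that $G$ commutes with $B$, gives $(B^\top-bI)G^\top x_\star=0$.

Finally, $G\theta\ne0$ and the origin is interior, so $x_\star^\top G\theta=\max_{x\in\mathcal D}x^\top G\theta>0$. Thus $G^\top x_\star\ne0$, and $b$ is an eigenvalue of $B$. Such pairs were discarded in Step 1. ∎

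## E Analysis of Algorithm 2

**The design.** The number $\hat\kappa(x)$ is the gauge, at $B^\top x$, of the compact set $\operatorname{conv}\{\pm w/\sqrt{p(w)}:w\in\widehat{\mathcal D}\}$. By Carathéodory's theorem, the minimum is attained with at most $d+1$ terms. By polarity,
$$\hat\kappa(x)=\max_{u\in\widehat{\mathcal U}}x^\top Bu,\qquad\widehat{\mathcal U}=\{u:(w^\top u)^2\le p(w)\text{ for all }w\in\widehat{\mathcal D}\}.$$
Since $C\mathcal D\subset\widehat{\mathcal D}$ and $p\le2$, we have $\hat\kappa\le\sqrt2/C$ on $\mathcal D$.

Let $\zeta=\sum_ia_i\bar y_i-z^\top B\theta_\star$, with $\zeta=0$ if Step 4 is not completed. Given Step 1, this is a centered Gaussian. The choice of $n_i$ gives
$$\operatorname{Var}\zeta\le\sum_i\frac{a_i^2}{n_i}\le\frac{\hat\kappa(z)^2}J,\qquad\sum_in_ip(w_i)\le J+2(d+1). \tag{11}$$

**Safety.** Step 1 is safe and lasts at most $n_0+d^2$ rounds. If the horizon ends during this step, the regret is at most $2(n_0+d^2)$, so assume that it does not.

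Let $e=\|\hat\theta-\theta_\star\|_{\mathcal D}$. By (F4), $e\le\sqrt d\,\|Z\|/(C\sqrt{n_0})$ for some $Z\sim\mathcal N(0,I_d)$. By (F1), the event $E=\{e\le\bar e\}$ has probability at least $1-\delta/(2T)$. On $E$, we have $\widehat{\mathcal D}\subset\mathcal D^s$ and $\Delta\le p$. By (11), $U\ge z^\top B\theta_\star$ with probability at least $1-\delta/2$. So the algorithm is $\delta$-safe.

**A general regret bound.** Call $(x,J')$ *admissible* if $x\in\mathcal D$, $J'\ge n_0$, and
$$x^\top B\theta_\star+\hat\kappa(x)\sqrt{2L'/J'}\le C .$$
For such a pair, $(Cx/(C+e),J')$ is feasible in Step 3. Comparing objective values gives
$$T\Delta(z)+J\le T\Delta(x)+J'+3Te/C .$$

Feasibility of $(z,J)$ has two consequences. First, $z^\top B\theta_\star\le C+e$, so $\Delta(z)+e/C\ge0$. Second, $U\le C+e+|\zeta|$, so each round of Step 5 has regret at most $\Delta(z)+(e+|\zeta|)/C$. Adding the regret of Steps 1, 4 and 5 shows that, on $E$, every admissible pair satisfies
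$$R(T)_+\le T\Delta(x)+J'+Y, \tag{12}$$
where
$$Y=2(n_0+d^2+d+1)+T(5e+|\zeta|)/C .$$
We have $\mathbb Ee\le d/(C\sqrt{n_0})$ and $\mathbb E|\zeta|\le\sqrt2/(C\sqrt{n_0})$. Hence $\mathbb EY\le9(n_0+d^2)$.

**Upper bound in Theorem 4.3.** The regret never exceeds $2T$, so we may assume that $n_0\le T$. This implies $d^2\le n_0$. Fix $x_\star\in\mathcal X_\star$ and take
$$J'=n_0+(L'T^2/C^4)^{1/3},\qquad r=\frac2C\sqrt{L'/J'},\qquad x=\frac{C}{C+r}\,x_\star .$$
This pair is admissible, and $T\Delta(x)\le Tr/C\le2(L'T^2/C^4)^{1/3}$. The complement of $E$ contributes at most $1$ to the expected regret. The bound now follows from (12). ∎

**Proof of Theorem 4.2(b).** Here $\bar e\to0$. We work on $E$. If $y$ is safe, then $y'=(1-2\bar e/C)y$ belongs to $\widehat{\mathcal D}$. Also,
$$\bar v\le v(C+2\bar e)+\bar e\le v_\star+3\bar e/C,$$
so $p(y')\le\Delta(y)+K\bar e$. Therefore
$$\widehat{\mathcal U}\subset\{u:(y^\top u)^2\le\Delta(y)+K\bar e\ \text{ for all }y\in\mathcal D^s\}.$$
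As $\bar e\downarrow0$, these compact sets decrease to $\mathcal U$. Hence $\hat\kappa(x)\le\max_{u\in\mathcal U}x^\top Bu+o(1)$, uniformly on $\mathcal D$.

Fix $\eta>0$, and let $x_\star$ attain the outer minimum in (5). Choose $h\in(0,C)$ with $v(C)-v(C-h)\le(\lambda+\eta)h$, and let $y$ attain $v(C-h)$. Set
$$J'=\big((\lambda+\eta)^2(\kappa+\eta)^2T^2L'/2\big)^{1/3},\qquad r=(\kappa+\eta)\sqrt{2L'/J'},\qquad x=x_\star+\frac rh(y-x_\star).$$
For large $T$ we have $J'\ge n_0$, because $L\to\infty$. Since $r\to0$, we also have $x\in\mathcal D$, $x^\top B\theta_\star\le C-r$ and $\hat\kappa(x)\le\kappa+\eta$. So $(x,J')$ is admissible.

Finally, $T\Delta(x)\le T(\lambda+\eta)r=2J'$, and (12) gives $R(T)\le3J'+Y$. We have $\mathbb EY=o(T^{2/3}L^{1/3})$ and $L'/L\to1$, and $\eta$ is arbitrary. Together with part (a), this proves the claim. ∎

## F Lower Bound in Theorem 4.3

Let $m=\lfloor d/2\rfloor-1$. If $d$ is odd, add an unused coordinate ranging over $[0,1]$ to the construction below. Write $x=(a,b,p,q)\in\mathbb R\times\mathbb R\times\mathbb R^m\times\mathbb R^m$, and index the blocks of $\theta$ in the same way. Define
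$$\mathcal D=\{0\le a\le1,\ \|p\|\le1,\ \|q\|\le b\le1\},\qquad x^\top B\theta=4Ca\theta_a+\tfrac14b\,\theta_a-\tfrac14p^\top\theta_q,$$
and let $\Theta=\{\theta:\|\theta\|_{\mathcal D}\le1\}$. Since $\|\theta\|_{\mathcal D}\ge\max\{|\theta_a|,\|\theta_q\|\}$ and $C\le1/8$, the problem is normalized.

Consider the parameters $\theta^\phi=(\frac12,0,0,\phi)$ with $\|\phi\|=\varepsilon\le C$. The mean reward is $a/2+q^\top\phi$, and an action is safe exactly when
$$\frac a2\le\frac14-\frac b{32C}+\frac{p^\top\phi}{16C}.$$
Since $q^\top\phi\le b/(64C)$, the optimal value is $\frac14+\frac{\varepsilon}{16C}$. Safe actions have $b\le10C$, and so $\|q\|^2\le10Cb$. Therefore, on $\mathcal D^s$,
$$\Delta(x)\ge\frac{\varepsilon-p^\top\phi}{16C}+\frac{\|q\|^2}{640C^2}. \tag{13}$$
Let $Q=\sum_t\|q_t\|^2$. In the rest of the proof, $c$ is universal.

**The term $L$.** Apply (4) with the alternative $\theta^0$. In the first case, $Q>L/(18\varepsilon^2)$. In the second, every action has mean reward at most $1/4$. By (13),
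$$\mathbb E[R(T)_+]\ge c\min\{L/(C\varepsilon)^2,\ T\varepsilon/C\}.$$

**The term $d^2$.** Draw $\phi$ uniformly from $\{\pm\varepsilon/\sqrt m\}^m$. Stop the algorithm just before any action that would make $Q$ exceed $Q_0=m^2/(256\varepsilon^2)$. Let $\mathcal H$ be the stopped history. Let $\bar p=\frac1T\sum_tp_t$ if the run is not stopped, and $\bar p=0$ otherwise.

The Kullback–Leibler divergence between the laws of $\mathcal H$ before and after flipping $\phi_i$ is $(2\varepsilon^2/m)\,\mathbb E\sum_tq_{t,i}^2$, where the sum runs up to the stop. Averaged over $i$ and $\phi$, it is at most $2\varepsilon^2Q_0/m^2=1/128$.

Let $\mathrm{TV}_i$ be the total variation distance between the laws of $\mathcal H$ given the two signs of $\phi_i$. Pinsker's inequality and convexity give $\frac1m\sum_i\mathrm{TV}_i\le1/16$. Also, $\mathbb E\big[\mathbb E[\phi_i\mid\mathcal H]^2\big]\le\varepsilon^2\,\mathrm{TV}_i/m$. Hence
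$$\mathbb E[\bar p^\top\phi]\le\mathbb E\big\|\mathbb E[\phi\mid\mathcal H]\big\|\le\varepsilon/4 .$$
Markov's inequality, applied to $\varepsilon+\bar p^\top\phi\ge0$, gives $\mathbb P(\bar p^\top\phi\ge3\varepsilon/4)\le5/7$.

So with probability at least $1-\frac57-\frac18>\frac17$, the full run is safe and $\bar p^\top\phi<3\varepsilon/4$. On this event, either $Q>Q_0$ or $\sum_t(\varepsilon-p_t^\top\phi)\ge T\varepsilon/4$. By (13), some $\phi$ gives
$$\mathbb E[R(T)_+]\ge c\min\{m^2/(C\varepsilon)^2,\ T\varepsilon/C\}.$$

Take the larger of the two bounds, with $\varepsilon=\min\{C,\ ((m^2+L)/(CT))^{1/3}\}$. Since $m\ge d/5$, this proves the lower bound. ∎
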